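# Matrix Completion with a Dimension-Free Number of Singular Value Thresholdings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of nuclear norm minimization is the cost of one singular value thresholding (SVT) times the number of SVTs. We bound the second factor for matrix completion when the rank is proportional to the dimension $n$, the singular vectors are random, and a fixed fraction of the entries is observed. We prove that the inexact augmented Lagrangian method, with any fixed penalty, converges linearly from its first step at a rate independent of $n$, down to a relative error polynomially small in $n$. This holds for every sampling ratio above the minimax risk of SVT and fails for every ratio below it. If the thresholding is slightly modified during the first $\lceil\log n\rceil$ steps, the linear convergence continues forever. Thus $O(\log(1/\epsilon))$ SVTs give relative error $\epsilon$, for every $\epsilon$ and with a constant independent of $n$.

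## 1 Introduction

For a matrix with singular value decomposition $Z=\sum_i z_iu_iv_i^T$ and a level $\tau>0$, singular value thresholding [2] returns
$$\mathcal D_\tau(Z)=\sum_i(z_i-\tau)_+u_iv_i^T .$$
This map dominates the cost of the standard solvers for the matrix completion problem [4]
$$\min_X\|X\|_*\quad\text{s.t.}\quad \mathcal P_\Omega X=\mathcal P_\Omega M, \tag{1}$$
where $\mathcal P_\Omega$ keeps the observed entries and sets the others to zero.

Cai and Osher [3] made each SVT cheaper when its rank is not small. They tested their routine inside the inexact augmented Lagrangian method (ALM) of [21] with a constant penalty $1/\tau$. After the auxiliary variables are eliminated, that method is the Douglas–Rachford iteration [8]
$$Z_0=\mathcal P_\Omega M,\qquad X_k=\mathcal D_\tau(Z_k),\qquad Z_{k+1}=\mathcal P_\Omega(M+Z_k-X_k)+\mathcal P_{\Omega^c}X_k. \tag{2}$$
Their Table 3 contains an unexplained regularity. With rank $0.05n$ and 39% of the entries observed, the method used 43 SVTs for every $n$ from 500 to 3000. We ask whether the number of SVTs is really independent of the dimension, and for which sampling ratios. The existing theory does not answer this.

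- General results give a sublinear rate [14], or a linear rate near a solution under a nondegeneracy condition [15, 20], with no dimension-free control of the rate or the neighborhood. Restarted methods converge linearly under a sharpness inequality [5], but for entrywise sampling the worst-case constants deteriorate with $n$ [17].
- The optimal guarantees for (1) under incoherence need order $nr\log n$ entries at rank $r$ [13, 30], and the fast algorithm of [16] needs at least $nr^{1+o(1)}$. They do not apply when $r/n$ and the sampling ratio are fixed.
- At proportional rank, message passing has been analyzed for dense random measurements [22, 26]. The authors of [29] note that their assumptions fail for entrywise sampling. The rate predicted in [28] is a local one, for hard thresholding.

Let $r/n\to\rho\in(0,1)$, and let each entry be observed with probability $p$. For $0<\theta\le1$ put
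$$m_\theta(t)=\rho(2-\rho)+\rho t^2+\frac{1-\rho}{\pi}\int_0^2\big(\sqrt{1-\rho}\,s-\theta t\big)_+^2\sqrt{4-s^2}\,ds,\qquad \delta_\theta=\min_{t\ge0}m_\theta(t). \tag{3}$$
The number $\delta=\delta_1$ is the minimax risk of SVT [6] and the recovery threshold for Gaussian measurements [1, 7]. We show that for every $p>\delta$ and every $\tau$, the iteration (2) satisfies
$$\|X_k-M\|_F\le C\,(q^k+n^{-1/100})\,\|M\|_F,\qquad k\le n^{1/500},$$
with $C$ and $q<1$ independent of $n$, and that this fails for $p<\delta$ (Theorem 1). After a change in the first $\lceil\log n\rceil$ steps, the bound becomes $Cq^k\|M\|_F$ for all $k$ (Theorem 2). We know of no earlier dimension-free linear rate for ALM in this regime. The proof has three steps.

1. Linear convergence follows from an error bound for the partial sums of the errors $X_k-M$ alone.
2. That bound is false for general matrices. It is true for matrices that depend on the data in a Lipschitz and symmetric way, as the iterates do. The part of such a matrix that responds to the sampling decision at its own entry behaves like a Gaussian matrix.
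3. At high accuracy only sparse errors can escape the sampling. The modified first phase rules these out.

Step 2 is an analogue, for entrywise sampling, of Gordon's escape theorem [11]. It uses discrete integration by parts as in [25], and its notion of stability resembles the one used for hardness results in [10]. Step 3 uses sample splitting as in [12] and a truncation argument in the spirit of [24].

Section 2 contains the algorithm and all proofs. Section 3 returns to the experiment of [3], and Section 4 states what remains open.

## 2 Algorithm and Convergence

Fix $\rho,p\in(0,1)$, $\tau>0$, $\kappa\ge1$ and $\theta\in(0,1]$. Let $M=U\Sigma V^T\in\mathbb R^{n\times n}$, where $U,V$ are independent and uniformly distributed $n\times r$ matrices with orthonormal columns, $r/n\to\rho$, and $\Sigma$ is any diagonal matrix with entries in $[1/\kappa,1]$. The indicator $\omega$ of $\Omega$ has i.i.d. Bernoulli($p$) entries, independent of $U,V$.

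Constants $C,c>0$ depend only on the five fixed parameters, and $n$ is large. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms, and $\circ$ for the entrywise product. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$.

### 2.1 Primal-dual reformulation

Put $\sigma_0=1/(2\kappa)$ and
$$\mathcal S=\mathcal D_{\theta\tau}-\mathcal D_{\theta\tau+\sigma_0}+\mathcal D_{\tau+\sigma_0}.$$
This map shrinks small singular values by $\theta\tau$ and large ones by $\tau$. It is the proximal map of the convex function $\tau\sum_i[\theta\sigma_i(X)+(1-\theta)(\sigma_i(X)-\sigma_0)_+]$, and it equals $\mathcal D_\tau$ when $\theta=1$.

> **Algorithm 1:** Inexact ALM with an optional first phase.
> **Input:** $\Omega$, $\mathcal P_\Omega M$, and a switching index $k_0\le\infty$.
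> (1) Set $Z_0=\mathcal P_\Omega M$.
> (2) **for** $k=0,1,2,\dots$
> (3) $\quad$ Set $X_k=\mathcal S(Z_k)$ if $k<k_0$, and $X_k=\mathcal D_\tau(Z_k)$ otherwise.
> (4) $\quad$ Set $Z_{k+1}=\mathcal P_\Omega(M+Z_k-X_k)+\mathcal P_{\Omega^c}X_k$.

For $\theta=1$ this is (2). In the rest of this subsection we consider steps that use $\mathcal S$. Steps that use $\mathcal D_\tau$ are the case $\theta=1$.

Let $E=UV^T$ and $H_\perp=(I-UU^T)H(I-VV^T)$. Let $\mathcal P_T$ be the orthogonal projector onto $T=\{H:H_\perp=0\}$. Define
$$K_\theta=\{E+W:\ W=W_\perp,\ \|W\|_2\le\theta\},\qquad h(H)=\max_{Y\in K_\theta}\langle Y,H\rangle=\langle E,H\rangle+\theta\|H_\perp\|_* .$$
The primal error, the dual variable and the residual are
$$H_k=X_k-M,\qquad P_k=Z_k-X_k,\qquad R_k=Z_k-Z_{k+1}=\mathcal P_\Omega H_k+\mathcal P_{\Omega^c}P_k .$$
We write $H_{k,l}=\sum_{j=k}^{l-1}H_j$, so that $\mathcal P_\Omega H_{k,l}=\mathcal P_\Omega(Z_k-Z_l)$.

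We need three elementary facts. First, $Z_{k+1}=\frac12Z_k+\frac12(1-2\omega)\circ(2X_k-Z_k)+\omega\circ M$ and $2\mathcal S-I$ is nonexpansive. So each step is nonexpansive, and $\|R_k\|$ does not increase. Second, $\mathcal S(M+\tau Y)=M$ for $Y\in K_\theta$, so firm nonexpansiveness gives
$$\langle H_k,P_k-\tau Y\rangle\ge0\quad(Y\in K_\theta),\qquad\text{that is,}\qquad \tau h(H_k)\le\langle H_k,P_k\rangle. \tag{4}$$
Third, if $Q$ is supported on $\Omega$, then $Z_{k+1}-M-Q=\mathcal P_\Omega(P_k-Q)+\mathcal P_{\Omega^c}H_k$. Hence
$$\|Z_k-M-Q\|^2-\|Z_{k+1}-M-Q\|^2=\|R_k\|^2+2\langle H_k,P_k-Q\rangle. \tag{5}$$

For $X=\sum x_iu_iv_i^T$ and a Lipschitz function $f$ with $f(0)=0$, put
$$f[X]=\sum f(x_i)u_iv_i^T,\qquad f_L(X)=\sum f(x_i)u_iu_i^T,\qquad f_R(X)=\sum f(x_i)v_iv_i^T .$$
These are blocks of the odd or even extension of $f$ applied to the symmetric dilation of $X$. They are therefore Lipschitz in the Frobenius norm, with constants independent of $n$.

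**Lemma 1** *We have $\operatorname{dist}(P_k,\tau K_\theta)\le C\|H_k\|$.*

*Proof.* Drop the index and put $Y=P/\tau$. The matrices $X$ and $Y$ share the singular vectors of $Z$. Their singular values satisfy $y_i\le1$, with $y_i=1$ if $x_i>\sigma_0$ and $y_i\le\theta$ if $x_i<\sigma_0$.

Let $f$ vanish on $[0,\sigma_0]$ and equal 1 on $[2\sigma_0,\infty)$. Then $Yf_R(X)=f[X]$, while $f_R(M)=VV^T$ and $f[M]=E$. So $\|YVV^T-E\|\le C\|H\|$. The same bound holds for $UU^TY-E$, and hence for $\mathcal P_TY-E$.

Next let $g(x)=\min(x/\sigma_0,1)$. Then $\|Y(I-g_R(X))\|_2\le\theta$. Also $(Yg_R(X))_\perp=(Y(g_R(X)-g_R(M)))_\perp$ has Frobenius norm at most $C\|H\|$. Thus $E+(Y(I-g_R(X)))_\perp$ lies in $K_\theta$ and is within $C\|H\|$ of $Y$. □

The next lemma does not assume that $M$ solves (1).

**Lemma 2** *For each $A\ge1$ there is an integer $\ell$, independent of $n$, with the following property. If $f\ge0$ and*
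$$\|H_{k,l}\|\le A\|Z_l-Z_k\|+f\qquad\text{for } l=k+1\text{ and } l=k+\ell, \tag{6}$$
*then $\|R_{k+\ell}\|\le\frac14(\|R_k\|+f)$.*

*Proof.* Here the constants may depend on $A$ but not on $\ell$. Put $\varepsilon=\|R_k\|+f$, so that $\|H_k\|\le A\varepsilon$. By Lemma 1 there is $\bar P\in\tau K_\theta$ with $\|P_k-\bar P\|\le C\varepsilon$. Put $Q=\mathcal P_\Omega\bar P$ and $D_j=Z_j-M-Q$. Since $\|\mathcal P_{\Omega^c}P_k\|\le\varepsilon$, both $\|\bar P-Q\|$ and $\|D_k\|$ are at most $C\varepsilon$. Summing (5), and using (4) and then (6), we get
$$\|D_{k+\ell}\|^2+\sum_{j=k}^{k+\ell-1}\|R_j\|^2\le\|D_k\|^2-2\langle H_{k,k+\ell},\bar P-Q\rangle\le C\varepsilon^2+C\varepsilon\|D_{k+\ell}\| .$$
The right side is at most $\|D_{k+\ell}\|^2+C'\varepsilon^2$. Hence $\ell\|R_{k+\ell}\|^2\le C'\varepsilon^2$, and any $\ell\ge16C'$ works. □

### 2.2 Stable matrices

Let $\Gamma$ be an auxiliary $n\times n$ matrix of independent $N(0,1/n)$ entries, independent of $(U,V,\omega)$. We use the metric
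$$\|U-U'\|+\|V-V'\|+\|\Gamma-\Gamma'\|+n^{-1/2}\|\omega-\omega'\| .$$
A *symmetry* is a pair $(\Pi_1,\Pi_2)$ of signed permutation matrices. It sends $(U,V,\Gamma,\omega)$ to $(\Pi_1U,\Pi_2V,\Pi_1\Gamma\Pi_2^T,|\Pi_1|\omega|\Pi_2|^T)$ and preserves both the metric and the law. A symmetry with diagonal $\Pi_1,\Pi_2$ is a *sign flip*. It fixes $\omega$, so a function that is odd under a sign flip has conditional mean zero given $\omega$.

A matrix function $H(U,V,\omega)$ is called *$L$-stable* if it is $L$-Lipschitz, satisfies $\|H\|_\infty\le L/\sqrt n$, and is sent to $\Pi_1H\Pi_2^T$ by every symmetry.

**Lemma 3** *Let $F$ be a real $L$-Lipschitz function of $(U,V,\Gamma,\omega)$.*

*(a) Given $\omega$ and $s\ge1$, we have $|F-\mathbb E[F|\omega]|\le CL\sqrt{s/n}$ with probability at least $1-2e^{-s}$. Only the Lipschitz constant in $(U,V,\Gamma)$ matters here.*

*(b) $\operatorname{Var}F\le CL^2$, and $|F-\mathbb EF|\le CL\log n$ w.o.p.*

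*(c) Suppose $F$ is odd under an involutive symmetry that moves at most two rows and two columns. Then $|F|\le CLn^{-1/4}\log n$ w.o.p. It suffices that $F$ be $L$-Lipschitz on an invariant event of overwhelming probability.*

*Proof.* Part (a) is the usual concentration inequality for products of Gaussian measures and Haar measures on $SO(n)$ [18, 23].

The function $f=\mathbb E[F|\omega]$ changes by at most $L\sqrt{j/n}$ when $j$ entries of $\omega$ change. In a product of $m$ probability spaces, a random point lies within Hamming distance $C\sqrt{ms}$ of any given set of measure at least $1/2$, with probability at least $1-e^{-s}$ [18]. So if $m$ entries are random and the rest are frozen, $f$ is within $CL(ms)^{1/4}n^{-1/2}$ of any median with probability at least $1-2e^{-s}$. Taking $m=n^2$ and using (a) gives (b).

For (c), freeze the entries outside the moved rows and columns. Then $m\le4n$, and oddness makes zero a median. Take $s=\log^2n$. For the last assertion, extend $F$ from the event with the same Lipschitz constant and take the odd part of the extension. □

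From now on $\Lambda=n^{1/100}$ and $k_*=n^{1/400}$.

**Lemma 4** *For any $k_0$ and all $k<l\le k_*$, each of $Z_k$, $P_k/\tau$ and $H_{k,l}$ agrees w.o.p. with a $\Lambda$-stable matrix. The stable version of $Z_k$ is $C(k+1)$-Lipschitz in $(U,V)$.*

*Proof.* Let $\operatorname{clip}$ truncate entries at $\pm b$, where $b=k_*n^{-1/2}\log^2n$. Run the algorithm with
$$Z_0=\omega\circ\operatorname{clip}(M),\qquad Z_{k+1}=X_k+\omega\circ\operatorname{clip}(M+Z_k-2X_k).$$
Without clipping this is Algorithm 1, and it commutes with all symmetries. For two inputs with the same $\omega$, the differences satisfy
$$\Delta Z_{k+1}=\tfrac12\Delta Z_k+\tfrac12(1-2\lambda)\circ(2\Delta X_k-\Delta Z_k)+\lambda\circ\Delta M$$
for some matrix $\lambda$ with entries in $[0,1]$. Changing $\omega$ as well, we obtain
$$\|\Delta Z_{k+1}\|\le\|\Delta Z_k\|+\|\Delta M\|+b\|\Delta\omega\| .$$
This gives the claimed constant in $(U,V)$. It also gives a joint Lipschitz constant $Ck_*^3\log^2n\le\Lambda$ for all the listed matrices.

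Every entry of $M$, $Z_k$ and $X_k$ is odd under a sign flip. By Lemma 3(a), w.o.p. all these entries are at most $Ck_*n^{-1/2}\log n$ in absolute value, and then the clipping never acts. Finally truncate the entries of the listed matrices at $\pm\Lambda/\sqrt n$, which again changes nothing w.o.p. □

### 2.3 A dimension-free linear rate

The next lemma is the main probabilistic step. Entries are indexed by $e,f$, and $\mathbf 1_e$ denotes a matrix unit. Put $\xi_e=(p-\omega_e)/\sqrt{p(1-p)}$, which has mean zero and variance one.

**Lemma 5** *Let $B$ be $L$-stable with $1\le L\le n^{1/15}$. Assume that $\mathbb E\|B\|^2=n$ and that $B_e$ does not depend on $\omega_e$, for each $e$. Then $G=\xi\circ B$ satisfies*
$$n^{-1}\,\mathbb E\operatorname{dist}^2(G,tK_\theta)=m_\theta(t)+o(1),$$
*uniformly in $B$ and in bounded $t\ge0$.*

*Proof.* The distance is $\sqrt n$-Lipschitz in $t$, so we may fix $t$. We have
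$$\operatorname{dist}^2(G,tK_\theta)=\|G\|^2-2t\langle G,E\rangle+t^2r+\sum_i\big[(\sigma_i(G_\perp)-\theta t)_+^2-\sigma_i(G_\perp)^2\big].$$
With $\Gamma$ in place of $G$, the claim follows from the quarter-circle law. The first three terms have the same mean for $G$ and $\Gamma$. For any $\varepsilon>0$, the function of $\sigma$ in brackets is within $\varepsilon(1+\sigma^2)$ of an even function $\chi\in C_c^\infty$. So it suffices to prove
$$\mathbb EF(G)-\mathbb EF(\Gamma)=o(n),\qquad F(X)=\sum_i\chi(\sigma_i(X_\perp)),$$
for fixed $\chi$. Constants may now depend on $\chi$.

*The Hessian.* Write $F$ as half the trace of $\chi$ of the dilation of $X_\perp$. Fourier inversion and Duhamel's formula show that its Hessian $J$, as an operator on $\mathbb R^{n\times n}$, satisfies
$$\|J(X)\|_2\le C,\qquad\|J(X)-J(X')\|_2\le C\|X-X'\| .$$
The same bounds show that $J(X)$ is $C(1+\|X\|_2)$-Lipschitz in $(U,V)$.

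Fix $\alpha\in[0,\pi/2]$, put $G_\alpha=G\cos\alpha+\Gamma\sin\alpha$, and let $J=J(G_\alpha)$. The matrix $G_\alpha$ is $CL$-Lipschitz and odd under the sign flip $(-I,I)$. Lemma 3(a) with $s=Cn$, applied on a net of pairs of unit vectors, gives $\|G_\alpha\|_2\le CL$ w.o.p. On this invariant event the entries of $J$ are $CL$-Lipschitz. For $e\ne f$, the entry $J_{ef}$ is odd under a sign flip, and $J_{ee}-J_{ff}$ is odd under the exchange of the rows and columns of $e$ and $f$. Lemma 3(c) gives, w.o.p.,
$$\max_{e\ne f}|J_{ef}|+\max_e\big|J_{ee}-n^{-2}\operatorname{tr}J\big|\le CLn^{-1/4}\log n. \tag{7}$$

*Integration by parts.* Define $\partial_eY=\sqrt{p(1-p)}\,(Y|_{\omega_e=0}-Y|_{\omega_e=1})$, so that $\mathbb E[\xi_eY]=\mathbb E[\partial_eY]$. We have $\partial_eG=B_e\mathbf 1_e+\xi\circ\partial_eB$, which has norm at most $CL/\sqrt n$. Taylor's formula gives
$$\mathbb E\langle G,\nabla F(G_\alpha)\rangle=\sum_e\mathbb E\big[B_e\,\partial_e\nabla F(G_\alpha)_e\big]=(I_1+I_2)\cos\alpha+O(L^3\sqrt n),$$
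where
$$I_1=\sum_e\mathbb E[B_e^2J_{ee}],\qquad I_2=\sum_{e\ne f}\mathbb E[B_eJ_{ef}\,\xi_f\,\partial_eB_f].$$
Lemma 3(b) gives $\mathbb E\big|\|B\|^2-n\big|\le CL\sqrt n$. Together with (7), this shows that $I_1=n^{-1}\mathbb E\operatorname{tr}J+o(n)$.

The factor $\partial_eB_f$ does not depend on $\omega_f$. So we can integrate by parts a second time:
$$I_2=\sum_{e\ne f}\mathbb E\Big[\big(\partial_fB_e\cdot J_{ef}|_{\omega_f=0}+B_e|_{\omega_f=1}\cdot\partial_fJ_{ef}\big)\,\partial_eB_f\Big].$$
We have the pointwise bounds
$$\sum_{e,f}|\partial_eB_f|^2\le L^2n,\qquad\sum_{e,f}|\partial_fJ_{ef}|^2\le\sum_f\|\partial_fJ\|_2^2\le CL^2n .$$
In the first term of $I_2$, take absolute values and remove the restriction $\omega_f=0$ at the cost of a factor $1/(1-p)$. Cauchy–Schwarz and (7) then give
$$|I_2|\le CL^2n\,\mathbb E\max_{e\ne f}|J_{ef}|+CL^3\sqrt n\le CL^3n^{3/4}\log n=o(n).$$

Gaussian integration by parts gives $\mathbb E\langle\Gamma,\nabla F(G_\alpha)\rangle=n^{-1}\sin\alpha\,\mathbb E\operatorname{tr}J$. The main terms in $\frac{d}{d\alpha}\mathbb EF(G_\alpha)$ therefore cancel, and this derivative is $o(n)$ uniformly in $\alpha$. □

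We can now prove the error bound. For a random matrix or scalar $X$, put $N(X)=(\mathbb E\|X\|^2/n)^{1/2}$.

**Lemma 6** *Let $H$ be $\Lambda$-stable.*

*(a) If $p>\delta_\theta$, then w.o.p.*
$$\|H\|\le C\big(\|\mathcal P_\Omega H\|+n^{-1/2}h(H)_++\sqrt n/\Lambda\big). \tag{8}$$

*(b) If $p<\delta_\theta$, then $N(\mathcal P_{\Omega^c}H)+N(\operatorname{dist}(H,K_\theta))\ge c$.*

Stability cannot be dropped: (8) fails for $H=\sqrt n\,\mathbf 1_e$ with $e\notin\Omega$.

*Proof.* Obtain $\omega'$ from $\omega$ by resampling each entry independently with probability $s=\Lambda^{-4}$, and let $\mathbb E'$ average over the resampling. For $j\in\{0,1\}$ define
$$Y^j_e=\mathbb E'\big[H_e(U,V,\omega')\,\big|\,e\text{ is resampled to the value }j\big],\qquad Y_e=Y_e^{\omega_e}.$$
The entry $Y^j_e$ does not depend on $\omega_e$. The conditioning event has probability at least $cs$, so using the same resampling for two inputs shows that $Y^j$ is $C\Lambda^5$-stable. Also $Y_e=\mathbb E'[H_e(U,V,\omega')\,|\,e\text{ is not resampled}]$. By Jensen's inequality,
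$$\|H-Y\|^2\le\frac{\mathbb E'\|H(\omega)-H(\omega')\|^2}{1-s}\le\frac{2n}{\Lambda^2}. \tag{9}$$

Put $B=\sqrt{p(1-p)}\,(Y^0-Y^1)$ and $\sigma=N(B)$. Then $\xi_eB_e$ is $Y_e$ minus its average over $\omega_e$. So $\mathbb E\langle\xi\circ B,Y\rangle=n\sigma^2$ and $\sigma\le N(Y)$. Since $N(\mathcal P_\Omega Y)=\sqrt p\,N(Y^1)$ and $N(\mathcal P_{\Omega^c}Y)=\sqrt{1-p}\,N(Y^0)$, we also have
$$\sigma\ge\big|\sqrt p\,N(\mathcal P_{\Omega^c}Y)-\sqrt{1-p}\,N(\mathcal P_\Omega Y)\big|. \tag{10}$$
If $\sigma\ge1/\Lambda$, then $B/\sigma$ is $C\Lambda^6$-stable, and Lemma 5 applies to $G=\xi\circ B/\sigma$.

(a) Let $t$ minimize $m_\theta$. If $\sigma\ge1/\Lambda$, take expectations in $\langle G,Y\rangle\le\operatorname{dist}(G,tK_\theta)\|Y\|+t\,h(Y)$ to get
$$\sigma\le\big(\sqrt{\delta_\theta}+o(1)\big)N(Y)+t\,\mathbb Eh(Y)/n .$$
On the other hand, (10) gives $\sigma\ge\sqrt p\,N(Y)-2N(\mathcal P_\Omega Y)$. Since $p>\delta_\theta$, whether or not $\sigma\ge1/\Lambda$ we obtain
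$$N(Y)\le C\big(N(\mathcal P_\Omega Y)+(\mathbb Eh(Y))_+/n+1/\Lambda\big).$$
By (9), and because $h$ is $\sqrt n$-Lipschitz, the same holds with $H$ in place of $Y$.

The three functions $\|H\|$, $\|\mathcal P_\Omega H\|$ and $h(H)/\sqrt n$ are $C\Lambda$-Lipschitz in the data. For the second use $\|H\|_\infty\le\Lambda/\sqrt n$. For the third use $\|H\|\le\Lambda\sqrt n$ and $\|A_1A_2\|_*\le\|A_1\|\|A_2\|$. Lemma 3(b) now gives (8).

(b) Call the left side $\varepsilon$ and suppose it is small. Every element of $K_\theta$ has norm at least $\sqrt r$, so $N(Y)\ge\sqrt\rho/2$. By (9) and (10), $\sigma\ge\sqrt{1-p}\,N(Y)-2\varepsilon-o(1)\ge1/\Lambda$. For the bounded value $t=\sigma/N(Y)^2$,
$$N(G-tY)^2=1-\sigma^2/N(Y)^2\le p+C\varepsilon+o(1).$$
Since $\operatorname{dist}(G,tK_\theta)\le\|G-tY\|+t\operatorname{dist}(Y,K_\theta)$, Lemma 5 gives $\delta_\theta\le p+C\varepsilon+o(1)$. Hence $\varepsilon\ge c$. □

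**Theorem 1** *Run Algorithm 1 with $k_0=\infty$; for $\theta=1$ this is the inexact ALM (2). There are $C,c>0$ and $q\in(0,1)$, independent of $n$, such that the following holds w.o.p.*

- *When $p>\delta_\theta$: for all $0\le k\le n^{1/500}$,*
$$\|X_k-M\|+\|R_k\|\le C\,(q^k+n^{-1/100})\,\|M\| .$$
- *When $p<\delta_\theta$: for all $1\le k\le n^{1/500}$,*
$$\|X_{k-1}-M\|+\|X_k-M\|\ge c\,\|M\| .$$

*Proof.* Note that $c\sqrt n\le\|M\|\le\sqrt n$, $\|P_k\|\le\tau\sqrt n$ and $\|R_k\|\le\|R_0\|\le C\sqrt n$.

Let $p>\delta_\theta$. By Lemmas 4 and 6, w.o.p. (8) holds for all $H_{k,l}$ with $k<l\le k_*$.

We first show that $\|Z_k-M\|\le C\sqrt n$ in this range. If $h(H_k)\ge0$, then (4) and (5) with $Q=0$ give $\|Z_{k+1}-M\|\le\|Z_k-M\|$. Otherwise (8) gives $\|H_k\|\le C\sqrt n$, and then $\|Z_{k+1}-M\|\le\|H_k\|+\|P_k\|\le C\sqrt n$. The claim follows by induction.

Now subadditivity of $h$, together with (4) and (5), gives
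$$2\tau h(H_{k,l})\le\|Z_k-M\|^2-\|Z_l-M\|^2\le C\sqrt n\,\|Z_l-Z_k\| .$$
Since also $\|\mathcal P_\Omega H_{k,l}\|\le\|Z_l-Z_k\|$, the bound (8) yields (6) with a constant $A$ and $f=C\sqrt n/\Lambda$. By Lemma 2, $\|R_k\|\le C(4^{-k/\ell}+1/\Lambda)\sqrt n$. Finally $\|H_k\|\le A\|R_k\|+f$.

Let $p<\delta_\theta$. We have $\mathcal P_{\Omega^c}P_k=\mathcal P_{\Omega^c}(H_{k-1}-H_k)$. Apply Lemma 6(b) to the stable version of $P_k/\tau$ and use Lemma 1. This gives $N(H_{k-1})+N(H_k)\ge c$. The exceptional events of Lemma 4 contribute $o(1)$, since all matrices involved are polynomially bounded. Lemma 3(b) completes the proof. □

### 2.4 Convergence to arbitrary accuracy

Lemma 6 gives nothing once the error is below $\sqrt n/\Lambda$. From there on we use two estimates that hold for all matrices at once. The first bounds the smallest eigenvalue of a randomly truncated Kronecker product; the bulk spectrum of related matrices was studied in [9].

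Both proofs write $\Omega=\Omega_1\cup\Omega_2$, with independent Bernoulli sets of fixed rates $p_1\in(\rho(2-\rho),p)$ and $p_2>0$. Note that $\delta_\theta\ge\rho(2-\rho)$.

**Lemma 7** *If $p>\rho(2-\rho)$, then w.o.p. $\|\mathcal P_\Omega H\|\ge c\|H\|$ for all $H\in T$.*

*Proof.* In this proof $\omega$ is the indicator of $\Omega_1$. Put $v_e=\mathcal P_T\mathbf 1_e$ and $\mathcal A=\sum_e\omega_ev_ev_e^T$, acting on $T$. Let $\eta=n^{-1/30}$ and $z=x+i\eta$ with $0\le x\le c_0$, where $c_0$ is a small constant. Define
$$\mathcal R_e=(\mathcal A-\omega_ev_ev_e^T-z)^{-1},\qquad y_e=v_e^T\mathcal R_ev_e .$$

For $f\ne e$, the number $v_f^T\mathcal R_ev_e$ is $C\eta^{-2}$-Lipschitz in $(U,V)$ and odd under a sign flip. So w.o.p. all these numbers have modulus at most $\eta^{-2}n^{-1/2}\log^2n$. Compare two inputs in this invariant event, marking the second by primes. The resolvent identity gives
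$$|y_e-y_e'|\le\sum_{f\ne e}|\omega_f-\omega'_f|\,|v_e^T\mathcal R_ev_f|\,|v_f'^T\mathcal R'_ev'_e|+C\eta^{-2}(\|U-U'\|+\|V-V'\|).$$
By Cauchy–Schwarz, $y_e$ is $C\eta^{-3}\log^2n$-Lipschitz on the event. Lemma 3(c) gives, w.o.p., $|y_e-y|\le C\eta^{-3}n^{-1/4}\log^3n$ for all $e$, where $y=y_{(1,1)}$.

The Sherman–Morrison formula gives $v_e^T(\mathcal A-z)^{-1}v_e=y_e/(1+\omega_ey_e)$ and $|1+y_e|^{\pm1}\le2/\eta$. Since $\sum_ev_ev_e^T$ is the identity on $T$,
$$\dim T=\sum_e\frac{(\omega_e-z)\,y_e}{1+\omega_ey_e}.$$
Put $d=\dim T/n^2$, $\hat p=|\Omega_1|/n^2$ and $g=\hat p-d$. Then w.o.p. $g\ge c$ and $1-\hat p\ge c$. Replacing each $y_e$ by $y$ and multiplying by $1+y$, we get
$$(1-\hat p)zy^2-(g-z)y+d=O(\eta^{-6}n^{-1/4}\log^3n)=O(\eta).$$
The left side equals $(y-d/w)\big((1-\hat p)zy-w\big)$, where $w=w(z)$ solves $w^2-(g-z)w+(1-\hat p)dz=0$ with $w(0)=g$. This $w$ is analytic near zero and real on the real axis.

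Suppose the second factor has modulus below $g/2$. For small $c_0$ this forces $|y-d/w|\ge c/|z|$, so $y=w/((1-\hat p)z)+O(\eta)$. Then
$$\operatorname{Im}y=-\frac{g\eta}{(1-\hat p)|z|^2}+O(\eta)<0,$$
which is impossible. Hence $y=d/w+O(\eta)$. It follows that $\operatorname{Im}v_e^T(\mathcal A-z)^{-1}v_e\le C\eta$ for all $e$.

So the spectral measure of $\mathcal A$ at $v_e$ gives mass at most $C\eta^2$ to $[x-\eta,x+\eta]$. Let $T_0$ be the spectral subspace of $\mathcal A$ for $[0,c_0]$. Summing over a grid of values of $x$, we get $\|\mathcal P_{T_0}\mathbf 1_e\|^2\le C\eta$ for all $e$. By the matrix Chernoff inequality [27], $\|\mathcal P_{\Omega_2}H_0\|^2\ge\frac{p_2}2\|H_0\|^2$ on $T_0$, except with probability $n^2e^{-c/\eta}$. For $H=H_0+H_1$ with $H_0\in T_0$ and $H_1\in T\ominus T_0$,
$$\|\mathcal P_{\Omega_1}H\|^2\ge c_0\|H_1\|^2,\qquad\|\mathcal P_{\Omega_2}H\|\ge\sqrt{p_2/2}\,\|H_0\|-\|H_1\| .$$
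These two bounds prove the lemma. □

**Lemma 8** *Let $p>\rho(2-\rho)$ and fix $a\in(0,1/4)$. With probability tending to one, the following holds for every $H$ with $\|H\|\le1$ and $\|H_\perp\|_*\le n^{1/2-2a}$. There is a matrix $S$ with at most $Cn^{2-2a}$ nonzero entries such that*
$$\|S\|\le C,\qquad\|H-S\|\le C\|\mathcal P_\Omega H\|+Cn^{-a/4}.$$

*Proof.* Condition on $U,V,\Omega_1$. By Lemma 7 applied to $\Omega_1$, we may assume that $\mathcal A=\mathcal P_T\mathcal P_{\Omega_1}\mathcal P_T$ has an inverse on $T$ of norm at most $C$. Then $\mathcal B=I-\mathcal A^{-1}\mathcal P_T\mathcal P_{\Omega_1}$ has norm at most $C$. The matrix $Y=\mathcal BH_\perp$ satisfies
$$\|H-Y\|=\|\mathcal A^{-1}\mathcal P_T\mathcal P_{\Omega_1}H\|\le C\|\mathcal P_\Omega H\| .$$

Put $b=n^{a-1}$ and $\psi(x)=\min(x^2,b^2)$, which is $2b$-Lipschitz. For a matrix $\varepsilon$ of independent signs, Hoeffding's inequality on a net gives $\mathbb E\|\mathcal B^*\varepsilon\|_2\le C\sqrt n$. By symmetrization and contraction [19],
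$$\mathbb E\sup_{\|W\|_*\le n^{1/2-2a}}\Big|\sum_e(1_{e\in\Omega_2}-p_2)\,\psi\big((\mathcal BW)_e\big)\Big|\le Cb\,n^{1/2-2a}\sqrt n=Cn^{-a}.$$
With probability tending to one the supremum is at most $n^{-a/2}$. Then
$$p_2\sum_e\psi(Y_e)\le\|\mathcal P_{\Omega_2}Y\|^2+n^{-a/2}\le C\|\mathcal P_\Omega H\|^2+n^{-a/2}.$$
Let $S$ consist of the entries of $Y$ that exceed $b$ in absolute value. There are at most $C/b^2$ of them, and $\|Y-S\|^2\le\sum_e\psi(Y_e)$. □

If $p>\delta$, then $p>\delta_\theta$ for all $\theta<1$ close enough to 1, because $m_\theta(t)$ is continuous in $\theta$. So the next theorem covers the whole range $p>\delta$.

**Theorem 2** *Let $\theta<1$ and $p>\delta_\theta$, and run Algorithm 1 with $k_0=\lceil\log n\rceil$. There are $C$ and $q\in(0,1)$, independent of $n$, such that with probability tending to one*
$$\|X_k-M\|\le Cq^k\|M\|\qquad\text{for all }k\ge0 .$$

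*Proof.* For $k<k_0$ the claim follows from Theorem 1, since then $n^{-1/100}\le e^{-k/100}$.

*The switch.* Theorem 1 and Lemma 1 give a constant $a\in(0,1/4)$ such that $\operatorname{dist}(Z_{k_0},M+\tau K_\theta)$ and the residual at $Z_{k_0}$, computed with $\mathcal S$, are at most $Cn^{1/2-4a}$. Both $\mathcal S$ and $\mathcal D_\tau$ are nonexpansive and map $M+\tau K_\theta$ to $M$. So the residual computed with $\mathcal D_\tau$ also satisfies $\|R_{k_0}\|\le Cn^{1/2-4a}$. Residuals do not increase afterwards. With $k_1=\lceil\log^2n\rceil$, it follows that
$$\operatorname{dist}(Z_k,M+\tau K_\theta)\le n^{1/2-3a},\qquad k_0\le k\le k_1. \tag{11}$$

*Good points.* Let $\varphi$ vanish on $[0,\theta\tau]$, equal 1 on $[\tau,\infty)$, and be linear in between. This is where $\theta<1$ is used. Put
$$F_1(Z)=(I-UU^T)\varphi_L(Z),\qquad F_2(Z)=(I-VV^T)\varphi_R(Z).$$
These maps are $C$-Lipschitz in $Z$ and vanish on $M+\tau K_\theta$. The matrix $X=\mathcal D_\tau(Z)$ satisfies $X=\varphi_L(Z)X=X\varphi_R(Z)$. So $H=X-M$ obeys
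$$H_\perp=F_1H(I-VV^T)=(I-UU^T)HF_2^T. \tag{12}$$
Let $s=\lceil Cn^{1-a}\rceil$, with $C\ge1$ from Lemma 8. Call $Z$ *good* if, for $i=1,2$,
$$\|F_i(Z)\|\le n^{1/2-2a},\qquad\|F_i(Z)^Tx\|\le\frac{\|x\|}{\log n}\quad\text{for all }s\text{-sparse }x .$$

We claim that w.o.p. every $Z$ within distance $1/n$ of one of $Z_{k_0},\dots,Z_{k_1}$ is good. The first condition follows from (11). For the second, let $\Phi=F_1F_1^T$, evaluated at the stable version of $Z_k$. Its off-diagonal entries are odd under sign flips, and it is $Ck_1$-Lipschitz in $(U,V)$. Lemma 3(a), applied on a net of at most $(Cn)^s$ sparse unit vectors, gives
$$|x^T(\Phi-\operatorname{diag}\Phi)x|\le Ck_1\sqrt{s\log n/n}$$
for all $s$-sparse unit $x$. Lemma 3(c), applied to $\Phi_{ii}-\Phi_{jj}$, and (11) give
$$\Phi_{ii}\le n^{-1}\operatorname{tr}\Phi+C\Lambda n^{-1/4}\log n\le n^{-c}.$$
Thus $\|F_1(Z_k)^Tx\|\le n^{-c}$. The same argument applies to $F_2$. Moving $Z_k$ by $1/n$ changes $F_i$ by at most $C/n$, which proves the claim.

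*Contraction at good points.* Suppose $k\ge k_0$ and $Z_k,\dots,Z_{l-1}$ are good. Put $\nu=\sum_{j=k}^{l-1}\|H_j\|$, which we may assume positive, and $H=H_{k,l}/\nu$. By (12), $\|H_\perp\|_*\le n^{1/2-2a}$. So Lemma 8 supplies a sparse matrix $S$.

At most $s$ columns of $S$ have more than $s$ nonzero entries. Hence $S=S_1+S_2$ with disjoint supports, where $S_1$ has $s$-sparse columns and $S_2$ has $s$-sparse rows. Using the first form of (12) against $S_1$ and the second against $S_2$, we get $|\langle H_\perp,S\rangle|\le C/\log n$. Therefore
$$\|H_\perp\|^2=\langle H_\perp,S\rangle+\langle H_\perp,H-S\rangle\le o(1)+C\|H_\perp\|\,\|\mathcal P_\Omega H\| .$$
Lemma 7 gives $\|H\|\le C(\|\mathcal P_\Omega H\|+\|H_\perp\|)$. Combining the two bounds,
$$\|H_{k,l}\|\le A\|Z_l-Z_k\|+o(1)\,\nu, \tag{13}$$
where $A$ and the $o(1)$ term do not depend on $k,l$.

With $l=k+1$, (13) gives $\|H_k\|\le2A\|R_k\|$ at every good iterate. Let $\ell$ be given by Lemma 2 for this $A$ and for $\mathcal D_\tau$. If $Z_k,\dots,Z_{k+\ell-1}$ are good, then $\nu\le2A\ell\|R_k\|$ for $l\le k+\ell$. So (6) holds with $f=\|R_k\|$, and $\|R_{k+\ell}\|\le\frac12\|R_k\|$.

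*All later iterates are good.* Suppose $Z_{k_0},\dots,Z_l$ are good, where $l\ge k_1$. Then $\|R_j\|\le2^{-\lfloor(j-k_0)/\ell\rfloor}\|R_{k_0}\|$ for $k_0\le j\le l$. Since $k_1-k_0\sim\log^2n$,
$$\|Z_{l+1}-Z_{k_1}\|\le\sum_{j=k_1}^l\|R_j\|\le\frac1n ,$$
so $Z_{l+1}$ is good. By induction, for all $k\ge k_0$,
$$\|H_k\|\le C\,2^{-(k-k_0)/\ell}\,n^{1/2-4a}\le C\,2^{-(k-k_0)/\ell}e^{-4ak_0}\|M\| .$$
This is the required bound. □

## 3 The Numerical Experiment of Cai and Osher

We report no new computations, and only check that the setting of [3, Table 3] is covered. There $M=M_LM_R$ is a product of Gaussian factors with $\rho=0.05$, the sampling ratio is $p=0.39$, and the threshold is $n/5$.

Divide all matrices by $n$. The threshold becomes the constant $1/5$. With probability tending to one, the nonzero singular values lie between $(1-\sqrt\rho)^2-o(1)$ and $(1+\sqrt\rho)^2+o(1)$. Conditionally on them, the singular vectors are independent and uniform. After one more constant rescaling this is the model of Section 2. Taking $t=2\sqrt{1-\rho}$ in (3) gives
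$$\delta\le6\rho-5\rho^2=0.2875<0.39 .$$
By Theorem 1, for independent sampling at this ratio, the number of SVTs needed for any fixed tolerance stays bounded as $n\to\infty$.

The SVTs need not be exact. Each step is nonexpansive, and an error in $X_k$ changes $Z_{k+1}$ by no more than its own norm. So in a run of $k$ steps it is enough to compute each SVT with error $O(\epsilon\|M\|/k)$. In particular, the SVD-free routine of [3] can be used throughout.

## 4 Conclusion and Discussion

At proportional rank, matrix completion to relative error $\epsilon$ takes $O(\log(1/\epsilon))$ SVTs, with a constant independent of the dimension, at every sampling ratio above the minimax risk of SVT. The total cost is then that of $O(\log(1/\epsilon))$ calls to a dense SVT routine, plus $O(n^2)$ operations per call.

For the unmodified iteration (2), we have proved the dimension-free rate only down to a relative error of order $n^{-1/100}$. The first phase of Algorithm 1 creates a gap between the threshold and almost all of the small singular values of $Z_k$, and we do not know whether this is needed. The constants are not optimized, so they explain why the count in [3] is bounded but not why it is 43. Finally, the proofs use random singular vectors, and the case of a fixed incoherent matrix is not covered.
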